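# The optimal Gaussian tail bound for suprema of right-censored counting processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reynaud-Bouret [2006. Compensator and exponential inequalities for some suprema of counting processes. Statist. Probab. Lett. 76, 1514–1521] proved Bernstein-type inequalities for suprema of counting process integrals and for χ²-type statistics. We determine how far they can be improved for right-censored data, when the integrands are bounded by $b/\sqrt Y$ and $Y$ is the number at risk. The linear term disappears: the deviation $\sqrt{2vu}+bu/3$ can be replaced by $\sqrt{2wu}$, with an explicit $w=w(v,b)\le v+\pi b^2/2$. Exponential samples show that, for every $v$ and $b$, no smaller $w$ is valid for all sample sizes. The same function governs the χ²-type statistics, with the supremum outside the integral in the variance. For a regular histogram with $D$ cells and a hazard rate bounded by 1, the worst-case upper $e^{-u}$-quantile of χ² is equivalent to $D(\log u+4u/\log D)$ as $D,u\to\infty$. The earlier bound is of order $Du^2$.

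*MSC:* 60E15; 60G55; 62N01

*Keywords:* Exponential inequalities; Counting process; Right censoring; Optimal constants

## 1. Introduction

Estimating a hazard rate by penalized model selection requires deviation bounds for χ²-type statistics. Reynaud-Bouret (2006) obtained such bounds by computing the compensator of a supremum of stochastic integrals. For a model of dimension $D$ and right-censored data, her bound on χ at level $e^{-u}$ contains a quadratic term of order $\sqrt{Du}$ and a linear term of order $u\sqrt D$. She notes that the second term would cancel the benefit of any improvement of the first. This leaves open whether either term describes the true deviations.

Many inequalities for counting processes have appeared since (see Wang et al., 2017; Le Guével, 2021), and Janz (2026) gives Bennett inequalities for Hilbert-valued martingales in terms of the full covariance operator. However, a bound that uses only the predictable variance and the largest jump must cover the Poisson process, so it cannot have a Gaussian tail.

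Survival data have an additional property. A large jump requires a small risk set, and each jump removes an individual from that set. We show that this property eliminates the linear term, and we find the exact variance that takes its place. In dimension $D$, this variance is of order $D/\log D$. The quadratic term can thus be divided by $\sqrt{\log D}$, and by no more.

Section 2 introduces the new variance term. Section 3 proves the inequality for suprema and the matching lower bound. Section 4 treats the χ²-type statistics and computes their worst-case quantiles.

## 2. Variance term of the right-censoring model

Let $N$ be a counting process on a bounded interval $[0,T]$, adapted to a filtration satisfying the usual conditions. Write $T_1<T_2<\cdots$ for its jump times, $\Lambda$ for its compensator, and $M=N-\Lambda$. Unless stated otherwise, the next two assumptions are in force.

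**Assumption 1.** We have $d\Lambda_t=Y_t\alpha_t\,dt$ and $\Lambda_T<\infty$ a.s., where $\alpha\ge0$ and $Y$ are predictable, and $Y$ takes values in $\{0\}\cup[1,\infty)$.

**Assumption 2.** Almost surely, for every $k\le N_T$, the $k$th smallest of the numbers $Y_{T_1},\dots,Y_{T_{N_T}}$ is at least $k$.

In the right-censoring model, $N$ counts the observed deaths, $\alpha$ is the hazard rate and $Y$ is the number at risk. The $Y_{T_i}$ are then distinct positive integers. Both assumptions therefore hold for every sample size and every censoring scheme that preserves the multiplicative intensity, including schemes that depend on the past (see Andersen et al., 1993).

With the convention $1/0=0$, put
$$W_t=\int_0^t \frac{dM_s}{\sqrt{Y_s}},\qquad \Gamma_t=\int_0^t\alpha_s\mathbf 1_{Y_s>0}\,ds .$$
Thus $\Gamma$ is the predictable variation of $W$.

For $\beta\ge1/2$ and $z\in\mathbb R$, let
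$$f_\beta(z)=z-\log(1+z+\beta z^2),\qquad\text{so that}\qquad f_\beta'(z)=\frac{z(\beta z+1-2\beta)}{1+z+\beta z^2}. \tag{1}$$
The function $f_\beta$ vanishes at 0, increases on $(-\infty,0]$, decreases on $[0,2-1/\beta]$ and then increases to infinity. Its positive part $f_\beta^+$ is therefore nondecreasing on $\mathbb R$, and vanishes exactly on a half-line $(-\infty,z_\beta]$. For $v,b>0$, define
$$J(\beta)=\int_0^\infty f_\beta^+(y^{-1/2})\,dy=2\int_{z_\beta}^\infty\frac{f_\beta(z)}{z^3}\,dz,
\qquad
w(v,b)=2\inf_{\beta\ge1/2}\big[\beta v+b^2J(\beta)\big]. \tag{2}$$

**Lemma 1.** *We have $v\le w(v,b)\le v+\pi b^2/2$. Moreover,*
$$\frac{w(v,b)-v}{b^2}\to\frac\pi2\quad\text{as } \frac v{b^2}\to\infty,
\qquad
w(v,b)\sim\frac{2b^2}{\log(b^2/v)}\quad\text{as } \frac v{b^2}\to0 .$$

**Proof.** By homogeneity, take $b=1$. The function $J$ is nonnegative and nonincreasing. Since $f_{1/2}(z)=O(z^3)$ at 0, integration by parts gives
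$$J(1/2)=\int_0^\infty\frac{f_{1/2}'(z)}{z^2}\,dz=\int_0^\infty\frac{dz}{1+(1+z)^2}=\frac\pi4 .$$
This proves the two inequalities. By monotone convergence, $J(\beta)\to\pi/4$ as $\beta\downarrow1/2$. The first limit follows, because $w-v=\inf_\beta[(2\beta-1)v+2J(\beta)]$.

Now let $\beta>1$. Then $f_\beta(z)\le0$ for $z\le1$, and $f_\beta(z)\le z-\log\beta$ for $z\ge1$. Hence
$$J(\beta)\le2\int_0^\infty(z-\log\beta)^+z^{-3}\,dz=1/\log\beta .$$
For $x>0$, the ratio $f_\beta(x\log\beta)/\log\beta$ tends to $x-1$ as $\beta\to\infty$. Fatou's lemma then gives $J(\beta)\sim1/\log\beta$.

As $v\to0$, the choice $\beta=1/(v\log^2(1/v))$ yields $w\le(2+o(1))/\log(1/v)$. Conversely, separating the cases $\beta\ge1/v$ and $\beta<1/v$ yields $w\ge2\min(1,J(1/v))$. □

The next lemma rewrites the classical exponential supermartingale so that part of the correction is integrated against $N$. Treating large jumps in this way is an old idea; see Dzhaparidze and van Zanten (2001).

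**Lemma 2.** *Let $H,p,q$ be bounded predictable processes such that $e^{H-p}\le1+H+q$. Then, for $u\ge0$,*
$$\mathbb P\Big(\exists t\le T:\ \int_0^tH\,dM-\int_0^tq\,d\Lambda-\int_0^tp\,dN\ge u\Big)\le e^{-u}.$$

**Proof.** The process in the event is at most $\int_0^t(H-p)\,dN-\int_0^t(e^{H-p}-1)\,d\Lambda$. The exponential of the latter is a nonnegative supermartingale starting at 1 (Brémaud, 1981, Theorem VI-2). Apply the maximal inequality. □

Assumption 2 gives a deterministic bound on the correction $\int p\,dN$. For the weight $Y^{-1/2}$, this bound is exactly quadratic in the Laplace parameter.

**Proposition 1.** *Let $K$ be predictable with $|K|\le b$. For $\lambda>0$, $\beta\ge1/2$ and $u\ge0$,*
$$\mathbb P\Big(\exists t\le T:\ \lambda\int_0^tK\,dW-\beta\lambda^2\int_0^tK^2\,d\Gamma\ge\lambda^2b^2J(\beta)+u\Big)\le e^{-u}.$$

**Proof.** Take $H=\lambda K/\sqrt Y$, $q=\beta H^2$ and $p=f_\beta^+(\lambda b/\sqrt Y)$. Then $p\ge f_\beta(H)$, which is the hypothesis of Lemma 2, and $q\,d\Lambda=\beta\lambda^2K^2\,d\Gamma$. By Assumption 2 and the monotonicity of $f_\beta^+$,
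$$\int_0^Tp\,dN\le\sum_{k\ge1}f_\beta^+\Big(\frac{\lambda b}{\sqrt k}\Big)\le\int_0^\infty f_\beta^+\Big(\frac{\lambda b}{\sqrt y}\Big)dy=\lambda^2b^2J(\beta).\qquad\square$$

## 3. Optimal exponential inequality for suprema

We use the following part of Proposition 1 of Reynaud-Bouret (2006). Let $(H_a)$ be a countable, uniformly bounded family of predictable processes. Then $Z_t=\sup_a\int_0^tH_a\,dM$ has a compensator $A$, and
$$Z_t-A_t=\int_0^t\Delta Z(s)\,dM_s,\qquad \Delta Z(s)=\sup_a\Big[H_{a,s}+\int_0^{s-}H_a\,dM\Big]-\sup_a\int_0^{s-}H_a\,dM. \tag{3}$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $(g_a)$ be a countable family of predictable processes such that $|g_a|\le b$ and $\int_0^T\sup_ag_a^2\,d\Gamma\le v$. Let $A$ be the compensator of $Z_t=\sup_a\int_0^tg_a\,dW$. Then, for $x>0$,*
$$\mathbb P\Big(\sup_{[0,T]}(Z_t-A_t)\ge x\Big)\le\exp\Big(-\frac{x^2}{2w(v,b)}\Big)\le\exp\Big(-\frac{x^2}{2v+\pi b^2}\Big).$$
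*The same bounds hold for $A-Z$.*

**Proof.** Apply (3) with $H_a=g_a/\sqrt Y$. It gives $Z-A=\int K\,dW$, where $K=\sqrt Y\,\Delta Z$ is predictable and $|K|\le\sup_a|g_a|$.

Fix $\beta\ge1/2$, and put $w_\beta=2[\beta v+b^2J(\beta)]$ and $\lambda=x/w_\beta$. If $Z_t-A_t\ge x$, then
$$\lambda\int_0^tK\,dW-\beta\lambda^2\int_0^tK^2\,d\Gamma\ \ge\ \lambda x-\beta\lambda^2v\ =\ \lambda^2b^2J(\beta)+\frac{x^2}{2w_\beta}. \tag{4}$$
By Proposition 1, this occurs for some $t$ with probability at most $\exp(-x^2/(2w_\beta))$. Take the infimum over $\beta$. Continuity of the bound in $x$ covers the case where the supremum over $t$ is not attained. For $A-Z$, replace $K$ by $-K$. □

We now show that $w(v,b)$ is exact for every pair $(v,b)$. A single constant integrand suffices, and in that case $A=0$.

**Theorem 2.** *Fix $v,b>0$ and let $T=v/b^2$. Under $\mathbb P_n$, let $N$ count the deaths among $n$ independent standard exponential lifetimes, without censoring. The integrand $g=b$ satisfies the hypotheses of Theorem 1, and*
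$$\lim_{x\to\infty}\frac1{x^2}\log\sup_{n\ge1}\mathbb P_n(bW_T\ge x)=-\frac1{2w(v,b)} .$$

**Proof.** Take $b=1$, so that $\Gamma_T\le T=v$. Theorem 1 gives the upper bound. For the lower bound we use Cramér's change of measure.

The time during which $Y=k$ is $E_k/k$, where $E_1,\dots,E_n$ are independent standard exponential variables (Rényi, 1953). Put
$$\Theta=\sum_{k=1}^n\frac{E_k}k,\qquad U=\sum_{k=1}^n\frac{1-E_k}{\sqrt k}.$$
Then $\Theta$ is the time of the last death, and $W_T=U$ on $\{\Theta\le v\}$.

For $\beta>1/2$, the number $z_\beta$ is the positive solution of $(e^z-1-z)/z^2=\beta$. It increases continuously from 0 to $\infty$ with $\beta$. Set
$$y_\beta=z_\beta^{-2},\qquad \tau(\beta)=\int_0^{y_\beta}\frac{dy}{y+\sqrt y+\beta}.$$
The function $\tau$ is continuous, tends to $\infty$ as $\beta\downarrow1/2$, and tends to 0 as $\beta\to\infty$. Fix $v'\in(0,v)$, choose $\beta$ with $\tau(\beta)=v'$, and let
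$$m=2[\beta v'+J(\beta)]\ \ge\ (v'/v)\,w(v,1). \tag{5}$$

Write $r(z)=1+z+\beta z^2$, $\lambda=z_\beta\sqrt n$ and $\zeta_k=\lambda/\sqrt k$. Under a new law $\widetilde{\mathbb P}_n$, let the $E_k$ be independent and exponential with rates $r(\zeta_k)$. Then
$$\log\frac{d\mathbb P_n}{d\widetilde{\mathbb P}_n}=\sum_{k=1}^n\big[(r(\zeta_k)-1)E_k-\log r(\zeta_k)\big]=\sum_{k=1}^nf_\beta(\zeta_k)-\lambda U+\beta\lambda^2\Theta. \tag{6}$$

Let $n\to\infty$. The three quantities below are Riemann sums at the points $y=k/\lambda^2$ of $(0,y_\beta]$, for continuous functions that are $O(y^{-1/2})$. Writing $z=y^{-1/2}$, we get
$$\frac1{\lambda^2}\sum_kf_\beta(\zeta_k)\to J(\beta),\qquad
\widetilde{\mathbb E}_n\Theta\to\int_0^{y_\beta}\frac{z^2}{r(z)}\,dy=v',\qquad
\frac{\widetilde{\mathbb E}_nU}{\lambda}\to\int_0^{y_\beta}z\Big(1-\frac1{r(z)}\Big)dy .$$
By (1), $z(1-1/r(z))=zf_\beta'(z)+2\beta z^2/r(z)$. Since $f_\beta(z_\beta)=0$, integration by parts gives
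$$\int_0^{y_\beta}zf_\beta'(z)\,dy=-2\int_0^{y_\beta}y\,\frac{d}{dy}\big[f_\beta(y^{-1/2})\big]dy=2J(\beta).$$
The third limit is therefore $m$.

Under $\widetilde{\mathbb P}_n$, the variance of $\Theta$ is at most $n/(\beta^2\lambda^4)$, and that of $U/\lambda$ is at most $(1+\log n)/\lambda^2$. Both tend to 0. Hence, in $\widetilde{\mathbb P}_n$-probability, $\Theta\to v'<v$ and $U/\lambda\to m$, while (6) divided by $\lambda^2$ tends to $J(\beta)-m+\beta v'=-m/2$.

It follows that, for $0<\delta<m$ and $n$ large,
$$\mathbb P_n\big(W_T\ge(m-\delta)\lambda\big)\ge\tfrac12\exp\big(-(m/2+\delta)\lambda^2\big).$$
Given $x$, take the least $n$ for which $(m-\delta)\lambda\ge x$. Then $\lambda\sim x/(m-\delta)$, so the lower limit in the theorem is at least $-(m/2+\delta)/(m-\delta)^2$. Let $\delta\to0$, use (5), and let $v'\uparrow v$. □

Let us compare these results with earlier ones. Under the hypotheses of Theorem 1, Theorem 1(a) of Reynaud-Bouret (2006) gives the deviation $\sqrt{2vu}+bu/3$ at level $e^{-u}$, whereas we obtain $\sqrt{2w(v,b)u}$. By Theorem 2, $w(v,b)$ cannot be lowered, even if the tail bound is multiplied by a constant depending on $v$ and $b$. By Lemma 1, the constant $\pi$ is then optimal too.

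Inequalities normalized by the optional variation, such as those of Dzhaparidze and van Zanten (2001), also have a Gaussian form. They do not give Theorem 1, because the optional variation of $W$ can be as large as $\sum_{k\le n}1/k$. The reciprocal logarithm in Lemma 1 is analogous to the one found by Kearns and Saul (1998) for Bernoulli variables.

## 4. Statistical applications

### 4.1. Statistical background

Let $g$ be a bounded predictable process with values in $\mathbb R^D$, and let $|\cdot|$ denote the Euclidean norm. Put
$$S_t=\int_0^tg\,dW,\qquad \chi_t=|S_t|,\qquad V_t=\int_0^tgg^{\mathsf T}d\Gamma,\qquad C_t=\int_0^t|g|^2d\Gamma,\qquad \widehat C_t=\int_0^t\frac{|g|^2}{Y}\,dN .$$
Then $\chi_T^2$ is the χ²-type statistic of Reynaud-Bouret (2006) associated with $h=g/\sqrt Y$. When the coordinates of $g$ are orthonormal functions, it is the stochastic error of the projection estimator of the hazard rate. The process $\widehat C$ does not involve the unknown $\alpha$, and its compensator is $C$.

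In this section, $b$, $v$ and $\sigma$ are positive constants such that, almost surely,
$$|g|\le b,\qquad C_T\le v,\qquad \sup_{|\theta|\le1}\int_0^T\langle\theta,g\rangle^2d\Gamma\le\sigma^2. \tag{7}$$
The last condition says that $V_T\preceq\sigma^2I$. Its supremum lies outside the integral, and $\sigma^2$ may be as small as $v/D$. Corollary 2 of Reynaud-Bouret (2006) states that, with probability at least $1-2e^{-u}$,
$$\chi_T\le\sqrt{C_T}+3\sqrt{2vu}+bu. \tag{8}$$

Gaussian-type bounds are known for other statistics of censored samples. Bitouzé et al. (1999) treat the Kaplan–Meier process with a deterministic weight, and Baraud and Birgé (2009) treat histograms under a Hellinger-type loss. Neither result concerns the statistic in (8).

### 4.2. An inequality without a linear term

We reduce the problem to dimension one by a pathwise inequality. It is a continuous-time regret bound of the kind proved by Zinkevich (2003). Deriving martingale tail bounds from regret bounds is the method of Rakhlin and Sridharan (2017).

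**Lemma 3.** *Assume (7), and let $c,\mu>0$. There is a predictable process $K$ with $|K|\le|g|$ such that, for every $t\le T$ with $\widehat C_t<c^2$,*
$$\chi_t\le c+\mu\sigma^2+\int_0^tK\,dW-\mu\int_0^tK^2\,d\Gamma .$$

**Proof.** For $x\in\mathbb R^D$, $V\succeq0$ and $\rho>0$, let
$$\Psi(x,V,\rho)=\min_{\kappa>0}\ \frac12\Big[\kappa+\frac\rho\kappa+x^{\mathsf T}(\kappa I+2\mu V)^{-1}x\Big].$$
The bracket has a positive second derivative in $\kappa$ and tends to infinity at both ends. The minimizer $\kappa$ is thus unique, and it is smooth in $(x,V,\rho)$ by the implicit function theorem.

Put $\theta(x,V,\rho)=(\kappa I+2\mu V)^{-1}x$. The first-order condition reads $|\theta|^2=1-\rho/\kappa^2$, so $|\theta|\le1$. The same condition shows that, for fixed $\rho$,
$$d\Psi=\langle\theta,dx\rangle-\mu\,\theta^{\mathsf T}(dV)\,\theta. \tag{9}$$
If $|h|^2<\rho$, we keep the same $\kappa$ and use $(\kappa I+2\mu V)^{-1}\preceq I/\kappa$ to obtain
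$$\Psi(x+h,V,\rho-|h|^2)\le\Psi(x,V,\rho)+\langle\theta(x,V,\rho),h\rangle. \tag{10}$$

Define $K_s=\langle\theta(S_{s-},V_s,c^2-\widehat C_{s-}),g_s\rangle$ when $\widehat C_{s-}<c^2$, and $K_s=0$ otherwise. Between the finitely many jumps of $N$, the processes $S$ and $V$ are absolutely continuous and $\widehat C$ is constant, so (9) applies. At a jump, (10) applies with $h=g/\sqrt Y$. Since $\Psi(0,0,c^2)=c$, we get
$$\Psi(S_t,V_t,c^2-\widehat C_t)\le c+\int_0^tK\,dW-\mu\int_0^tK^2\,d\Gamma .$$
Finally, $V_t\preceq\sigma^2I$, so the left-hand side is at least
$$\inf_{\kappa>0}\frac12\Big[\kappa+\frac{\chi_t^2}{\kappa+2\mu\sigma^2}\Big]\ge\chi_t-\mu\sigma^2.\qquad\square$$

**Theorem 3.** *Under Assumptions 1 and 2 and conditions (7), for all $c,x>0$,*
$$\mathbb P\big(\exists t\le T:\ \chi_t\ge c+x,\ \widehat C_t<c^2\big)\le\exp\Big(-\frac{x^2}{2w(\sigma^2,b)}\Big), \tag{11}$$
$$\mathbb P\big(\exists t\le T:\ \widehat C_t-C_t\ge b^2x\big)\le\exp\Big(-\frac{e^x-1-x}2\Big). \tag{12}$$
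*Consequently, if $u>0$ and $L(u)=\log(1+2\sqrt u+2u)$, then with probability at least $1-2e^{-u}$,*
$$\sup_{[0,T]}\chi_t\le\sqrt{v+b^2L(u)}+\sqrt{2w(\sigma^2,b)\,u}. \tag{13}$$

**Proof.** Fix $\beta\ge1/2$, and put $w_\beta=2[\beta\sigma^2+b^2J(\beta)]$ and $\lambda=x/w_\beta$. Take $K$ from Lemma 3 with $\mu=\beta\lambda$. On the event in (11), inequality (4) holds for some $t$, with $\sigma^2$ in place of $v$. Proposition 1 and the infimum over $\beta$ give (11).

For (12), let $f_0(z)=z-\log(1+z)$, which is increasing and convex on $[0,\infty)$. Apply Lemma 2 with $H=\lambda|g|^2/(b^2Y)$, $q=0$ and $p=f_0(\lambda/Y)$, where now $\lambda=(e^x-1)/2$. Then $\int_0^tH\,dM=\lambda(\widehat C_t-C_t)/b^2$. Since $y\mapsto f_0(\lambda/y)$ is decreasing and convex, Assumption 2 gives
$$\int_0^Tp\,dN\le\sum_{k\ge1}f_0(\lambda/k)\le\int_{1/2}^\infty f_0(\lambda/y)\,dy=(\lambda+\tfrac12)\log(1+2\lambda)-\lambda .$$
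The difference between $\lambda x$ and the last expression is $(e^x-1-x)/2$, which proves (12).

Finally, $L(u)\le2\sqrt u$, so $e^{L(u)}-1-L(u)\ge2u$. To obtain (13), use (12) with $x=L(u)$ and (11) with $c^2=v+b^2L(u)$. □

### 4.3. Orders of magnitude

Take $T=1$ and fix $R,\Phi\ge1$. Suppose that $g=\varphi=(\varphi_1,\dots,\varphi_D)$ is a deterministic orthonormal family of $\mathbb L_2([0,1],dt)$, and that
$$\alpha\le R,\qquad |\varphi|^2\le\Phi D. \tag{14}$$
Regular histograms satisfy the second condition with $\Phi=1$, and so do the trigonometric polynomials of a given degree. Conditions (7) hold with $b^2=\Phi D$, $v=RD$ and $\sigma^2=R$. Let
$$Q(u)=\inf\{x:\ \mathbb P(\chi_1>x)\le e^{-u}\}.$$
For $u\ge1$, inequality (8) gives $Q(u)^2=O(Du^2)$. The exact worst-case behavior is as follows.

**Theorem 4.**

(a) *As $\min(D,u)\to\infty$, uniformly over the processes and orthonormal families satisfying Assumptions 1 and 2 and (14),*
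$$Q(u)^2\le(1+o(1))\,\Phi D\Big(\log u+\frac{4u}{\log D}\Big).$$

(b) *For the regular histogram with $D$ cells and $n$ independent uncensored standard exponential lifetimes,*
$$\sup_nQ(u)^2\sim D\Big(\log u+\frac{4u}{\log D}\Big)\qquad\text{as }\min(D,u)\to\infty .$$
*For each fixed $D$, $\sup_nQ(u)^2\sim2w(1,\sqrt D)\,u$ as $u\to\infty$.*

(c) *Censor these lifetimes by independent uniform variables on $[0,1]$, and take the regular histogram with $D=n$ cells. If $n,u\to\infty$ with $\log u=o(\log D)$ and $\log u=o(u/\log D)$, then $Q(u)^2\sim4Du/\log D$.*

**Proof.** Write $\ell=\log D$ and $u'=u+\log4$.

(a) If $u\ge\ell^2$, then $u/\ell\ge\sqrt u$, so $L(u')=o(u/\ell)$. Lemma 1 gives $2w(R,b)\sim4\Phi D/\ell$, and the claim follows from (13).

Suppose now that $u<\ell^2$. Put $k=\ell^4$ and write $S_1=S'+S''$, by splitting the integral according to whether $Y>k$ or $Y\le k$. We shall discard four events, each of probability at most $e^{-u'}$.

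*Large risk sets.* Let $g'=\varphi\mathbf 1_{Y>k}$, and let $\widehat C'$ be the corresponding process. Apply Lemma 2 with $p=0$ and $H=q=k|g'|^2/(b^2Y)\in[0,1]$. Outside a first event,
$$\widehat C_1'<c^2,\qquad\text{where } c^2=2RD+b^2u'/k .$$
Let $K$ be given by Lemma 3 for $g'$, this $c$, and $\mu=\sqrt k/b$. Then $H=\mu K/\sqrt Y$ satisfies $|H|\le1$, so Lemma 2 applies with $p=0$ and $q=H^2$. Outside a second event,
$$|S'|\le c+\mu R+u'/\mu=O(\sqrt D). \tag{15}$$

*Small risk sets.* Let $\mathcal I=\{i:Y_{T_i}\le k\}$. This set has at most $k$ elements. By Bessel's inequality, $S''$ is within $R\sqrt k=o(\sqrt D)$ of
$$G=\sum_{i\in\mathcal I}\varphi(T_i)/\sqrt{Y_{T_i}} .$$
Join two elements $i\ne i'$ of $\mathcal I$ when $|\langle\varphi(T_i),\varphi(T_{i'})\rangle|>b^2/k$. Let $\nu$ be the number of edges in a spanning forest of this graph.

We expand $|G|^2$ and use Assumption 2. The pairs lying in different components contribute at most $(b^2/k)(2\sqrt k)^2=4b^2$. The off-diagonal pairs within a component of size $j$ contribute at most
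$$b^2\sum_{\substack{l,l'\le j\\ l\ne l'}}(ll')^{-1/2}\le b^2\big[(2\sqrt j-1)^2-1\big]\le4b^2(j-1).$$
Therefore
$$|G|^2\le b^2\Big(\int_0^1\frac{dN}Y+4\nu+4\Big). \tag{16}$$
By (12), applied to the scalar integrand 1, we have $\int_0^1dN/Y\le R+L(u')$ outside a third event.

It remains to bound $\nu$. The jumps indexed by $\mathcal I$ have intensity at most $Rk$. Compensating the last jump and arguing by induction, we obtain, for every Borel function $F\ge0$,
$$\mathbb E\sum_{i_1<\dots<i_m\in\mathcal I}F(T_{i_1},\dots,T_{i_m})\le(Rk)^m\int_{[0,1]^m}F. \tag{17}$$
By orthonormality, $\int_0^1\langle\varphi(t),\varphi(s)\rangle^2ds=|\varphi(t)|^2\le b^2$. For each $t$, the set of $s$ that would be joined to $t$ thus has measure at most $k^2/b^2$.

Let $r$ be an integer with $1\le r\le k$. If $\nu\ge r$, the graph contains a forest with $r$ edges and no isolated vertex. Such a forest has $m\le2r$ vertices. When these are labelled in chronological order, there are at most $(2r)^{2r}$ possible forests. For each of them, integrating out the leaves one at a time bounds the integral in (17) by $(k^2/b^2)^r$. Hence
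$$\mathbb P(\nu\ge r)\le(2r)^{2r}(Rk)^{2r}(k^2/b^2)^r\le(4R^2k^6/b^2)^r .$$
The final bound also holds for $r>k$, since $\nu\le k$. As $\log(b^2/(4R^2k^6))\sim\ell$, we have $\nu\le(1+o(1))u'/\ell$ outside a fourth event.

Combining this with (15) and (16), we find that, with probability at least $1-e^{-u}$,
$$\chi_1\le O(\sqrt D)+b\sqrt{\log u+(4+o(1))u/\ell+O(1)} .$$
Since $\log u\to\infty$, this proves (a).

(b) Part (a), with $R=\Phi=1$, gives the first upper bound. For a cell $B$, put $G_B=\sum_{T_i\in B}Y_{T_i}^{-1/2}$. The increment of $W$ over $B$ differs from $G_B$ by at most $\sqrt n/D$, so
$$\chi_1/\sqrt D\ge\Big(\sum_BG_B^2\Big)^{1/2}-\sqrt{n/D}.$$

Fix $0<\varepsilon<1/2$. Take $n=\lfloor\varepsilon u\rfloor$ and $j=\lfloor(1-2\varepsilon)u/(\ell+1)\rfloor$, so that $j\le n$ for large $D$. Consider the event that $j$ given individuals die in the last cell and all the others die before that cell. Its probability is at least $(eD)^{-j}e^{-n}>e^{-u}$. On this event,
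$$\sum_BG_B^2\ge\sum_{l=j+1}^n\frac1l+\Big(\sum_{l=1}^j\frac1{\sqrt l}\Big)^2\ge\log n+4j-10\sqrt j .$$
Moreover $n/D=o(u/\ell)$. Thus $Q(u)^2\ge(1-2\varepsilon-o(1))D(\log u+4u/\ell)$, and we let $\varepsilon\to0$.

For fixed $D$, the upper bound follows from (13), because $L(u)=o(u)$. The lower bound follows from $\chi_1\ge\sqrt D\,W_{1/D}$ and Theorem 2, with $v=1$ and $b=\sqrt D$.

(c) Part (a) again gives the upper bound. An individual is at risk at the start of the last cell with probability at most $1/n$. It is seen to die in that cell with probability $\int_{1-1/n}^1e^{-t}(1-t)\,dt\ge1/(2en^2)$. For $1\le j\le n$, the probability that exactly $j$ individuals reach the last cell, and that all of them are seen to die there, is therefore at least
$$\binom nj(2en^2)^{-j}(1-1/n)^{n-1}\ge e^{-1}(2enj)^{-j}.$$
For $j=\lfloor(1-\varepsilon)u/\ell\rfloor$, we have $j\to\infty$ and $\log j=o(\ell)$, so this probability eventually exceeds $e^{-u}$. On the same event,
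$$\chi_1\ge\sqrt D\Big(\sum_{l\le j}l^{-1/2}-\sqrt j/n\Big)\sim2\sqrt{Dj}.$$
Letting $\varepsilon\to0$ completes the proof. □

Part (c) shows that the term $4Du/\log D$ already occurs, with its constant, for fixed lifetime and censoring distributions.

Assumption 2 cannot be dropped. If $Y=\alpha=1$, then $N$ is a Poisson process, and a given cell contains $j$ points with probability at least $e^{-1}(jD)^{-j}$. In that case $\chi_1\ge(j-1)\sqrt D$. For general multiplicative intensities, the linear term in (8) is thus correct up to a logarithm.

For right-censored data, the factor $\log D$ that we gain pays for a union bound over models. Consider one family satisfying (14) in each dimension $D$, with statistic $\chi^{(D)}$. The bound $\widehat C_1\le\Phi D\int_0^1dN/Y$ involves the same random variable for every model, so (12) is needed only once. Applying (11) to each model, we find that with probability at least $1-3e^{-u}$, simultaneously for all $D$,
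$$\chi_1^{(D)}\le\sqrt{\Phi D\,(R+L(u))}+\sqrt{2w(R,\sqrt{\Phi D})\,(u+2\log D)} .$$
For fixed $u$, the right-hand side is $O(\sqrt D)$ by Lemma 1. The same union bound applied to (8) gives $O(\sqrt D\log D)$.

## 5. Conclusion

For right-censored data and integrands bounded by $b/\sqrt Y$, the inequalities of Reynaud-Bouret (2006) can be made Gaussian, and (2) is the best variance that holds for all sample sizes. For χ²-type statistics, the supremum can be moved outside the integral. Small risk sets nevertheless leave a variance of order $D/\log D$ for regular histograms, and the examples of Section 4.3 show that no Gaussian inequality valid for all sample sizes can avoid it.
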